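\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\ten}{\otimes}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ketbra}[1]{|{#1}\rangle\langle{#1}|}

\title[Heralded Channel Bounds from Sequential Measurement]{Heralded Channel Superadditivity Bounds from Sequential Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gao, Junge and LaRacuente showed that a quantum channel of bounded output dimension has nearly additive Holevo information when most of its uses are erased and the erasures are announced. We give a short proof of this theorem, both for independent erasures and for a fixed number of successes. The proof uses no entanglement measure. Apart from basic properties of mutual information, it needs only the Pinsker and Alicki--Fannes inequalities. For fixed output dimension and success probability $\la\to0$, it also improves the error per channel use from $O(\la^{5/4}\log(1/\la))$ to $O(\la^2\log^2(1/\la))$.
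\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The classical capacity of a quantum channel is the regularization of its Holevo information \cite{holevo,sw}. The regularization cannot be dropped, because codewords entangled across channel uses can outperform product codewords \cite{hastings}, and the gap can be arbitrarily large \cite{wang}. One therefore looks for conditions that keep the gap small. It vanishes for entanglement-breaking channels \cite{shor}, and it can be bounded for channels that are close to suitable additive ones \cite{lkdw}.

Gao, Junge and LaRacuente \cite{gjl} found a condition of a different kind: most uses of the channel fail, and the receiver is told which. They observe that the surviving outputs have little squashed entanglement with any one small system. They then pass to a nearby separable state by the faithfulness theorem of Li and Winter \cite{lw}, which rests on the recovery theorem of Fawzi and Renner \cite{fr}. An induction treats a fixed number of successes, and a concentration estimate transfers the bound to independent erasures.

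We keep their starting observation, that a channel with success probability at most $1/L$ can serve $L$ receivers at once, and we replace the remaining steps. Single out one output $B$, and share the other outputs among $L$ receivers. We measure these receivers one after another. As long as a single receiver knows noticeably more about $B$ than our classical record does, measuring the next receiver improves the record by a definite amount. But the information in a classical record is at most the one-use Holevo information. So no receiver knows much more than that, and the chain rule finishes the proof.

Conditioning on measurements of other subsystems is a known method. It underlies the de Finetti theorems of Brand\~ao and Harrow \cite{bh}, and the work on quantum Darwinism by Brand\~ao, Piani and Horodecki \cite{bph} and by Qi and Ranard \cite{qr}, where the measurements are optimized in turn. These are the closest precedents for our argument. In particular, \cite[Corollary 4]{bph} compares the information of one receiver with measured information, with an error that depends on the dimension of the distributed system. What we add is the application to Holevo information, with an error that depends only on $\dim B$ and is of order $1/L$ up to logarithms.

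\subsection{Main contributions}
All systems are finite dimensional, logarithms are natural, and $d\ge2$ is an integer. For a channel $\Phi:A\to B$, the Holevo information and the classical capacity are
\[
\chi(\Phi)=\sup_{\rho^{XA}}I(X;B)_{(\mathrm{id}\ten\Phi)(\rho)},
\qquad
C(\Phi)=\lim_{m\to\infty}\frac1m\chi(\Phi^{\ten m}),
\]
where $X$ is classical. Fix a state $\sigma$, and let $\Theta$ be the channel with constant output $\sigma$. As in \cite{gjl}, the \emph{generalized erasure channel} with success probability $\la$ is
\[
Z_\la(\Phi)(\rho)=\la\,\Phi(\rho)\ten\ketbra{0}+(1-\la)\,\sigma\ten\ketbra{1}.
\]
Our error per successful use is
\begin{equation}\label{eq:delta}
\delta(d,\la)=\min\bigl\{2\log d,\ 40\,d^2\la\log^2(2/\la)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:erasure}
If $\Phi$ has output dimension at most $d$ and $0<\la\le1$, then
\[
C(Z_\la(\Phi))\le\la\chi(\Phi)+\la\,\delta(d,\la).
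\]
In particular, the error is $O\bigl(d(\log d)^{1/4}\la^{5/4}\log(2/\la)\bigr)$, with an absolute constant.
\end{theorem}

The \emph{heralded channel} succeeds on a uniformly random set of exactly $k$ out of $n$ positions:
\[
Z_k(\Phi_1,\dots,\Phi_n)(\rho)=\binom nk^{-1}\sum_{R\subseteq[n],\,|R|=k}(\Phi^R\ten\Theta^{R^c})(\rho)\ten\ketbra{R}.
\]
Here $\Phi^R\ten\Theta^{R^c}$ applies $\Phi_j$ at each position $j\in R$ and $\Theta$ elsewhere.

\begin{theorem}\label{thm:heralded}
If $\Phi_1,\dots,\Phi_n$ have output dimension at most $d$, and $\la=k/n$ with $1\le k\le n$, then
\[
C(Z_k(\Phi_1,\dots,\Phi_n))\le\la\sum_{j=1}^n\chi(\Phi_j)+k\,\delta(d,\la).
\]
In particular, the error is $O\bigl(nd(\log d)^{1/4}\la^{5/4}\log(2/\la)\bigr)$, with an absolute constant.
\end{theorem}

The two $O$-estimates are Theorems 1.1 and 1.2 of \cite{gjl}, subject to one correction. Their Theorem 1.2 is displayed with the factor $k\la^{5/4}$, but it is deduced from their Corollary 4.2, which gives $k\la^{1/4}=n\la^{5/4}$. We therefore read that $k$ as a misprint for $n$, and we do not claim the rate $k\la^{5/4}$. For heralded channels we also recover their technical Theorem 4.1 and Corollary 4.2, including the constants. We do not prove their extension of these two statements to nontrivial channels at the failed positions, which the two main theorems do not need; see Section \ref{sec:discussion}.

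Section \ref{sec:prelim} lists the standard facts we use. Section \ref{sec:measure} contains the measurement argument. Section \ref{sec:holevo} applies it to the Holevo information, and Section \ref{sec:capacity} deduces the two theorems above.

\section{Preliminary}
\label{sec:prelim}

\subsection{Extendible channels}
A channel $\Psi:A'\to E$ is \emph{$L$-extendible} if there is a channel $A'\to E_1\cdots E_L$ whose $L$ marginals all equal $\Psi$. Tensor products of $L$-extendible channels are $L$-extendible. We need two examples; the second is the construction in \cite[Lemma 3.1]{gjl}.
\begin{enumerate}
\item[i)] $Z_\la(\Phi)$ is $L$-extendible if $L\la\le1$. Apply $\Phi$ and give the output to at most one of $L$ receivers, choosing each with probability $\la$.
\item[ii)] $Z_k(\Phi_1,\dots,\Phi_n)$ is $L$-extendible if $0\le Lk\le n$. Apply every $\Phi_j$, order the positions uniformly at random, and give the $l$th block of $k$ outputs to receiver $l$.
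\end{enumerate}
In both cases each receiver is told which outputs were delivered, and gets $\sigma$ in place of the others.

\subsection{Entropy inequalities}
Let $S$ denote the von Neumann entropy. We use data processing, the chain rule $I(B;YE)=I(B;Y)+I(B;E|Y)$, and the bound $I(B;E)\le2\log\dim B$. For classical $Y$, the quantity $I(B;E|Y)$ is the average of $I(B;E)$ over the conditional states. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\|\rho^{BE}-\rho^B\ten\rho^E\|_1\le\sqrt{2I(B;E)}.
\end{equation}
All of this can be found in \cite{wilde}.

The Alicki--Fannes inequality \cite{af}, in the form of \cite[Lemma 2]{winter}, says that if $\dim B\le d$ and $\rho,\tau$ are states on $BE$ with $t=\frac12\|\rho-\tau\|_1$, then
\[
|S(B|E)_\rho-S(B|E)_\tau|\le2t\log d+g(t),\qquad g(t)=(1+t)\log(1+t)-t\log t.
\]
For $\tau=\rho^B\ten\rho^E$ the left side is $I(B;E)_\rho$. The concave function $g$ lies below its tangent at $1/L$, which is $t\log(L+1)+\log(1+1/L)$. Hence, for every $L\ge1$,
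\begin{equation}\label{eq:af}
I(B;E)\le\frac1L+\frac12\,\|\rho^{BE}-\rho^B\ten\rho^E\|_1\log\bigl(d^2(L+1)\bigr).
\end{equation}

\section{Sequential Measurement}
\label{sec:measure}

Fix an integer $L\ge1$, and put
\[
K=2d^2\log^2\bigl(d^2(L+1)\bigr),\qquad
\eps(d,L)=\min\Bigl\{2\log d,\ \frac{1+K}{L}\Bigr\}.
\]
We first show that correlation with a small system $B$ can be detected by measuring the other system, however large it is. The norm comparison in the proof is known in stronger forms \cite{clp,ls}. The form we need follows from the polarization identity.

\begin{lemma}\label{lem:one}
For every state $\rho^{BE}$ with $\dim B\le d$, there is a measurement of $E$ whose outcome $M$ satisfies
\[
I(B;E)\le\frac1L+\sqrt{K\,I(B;M)}.
\]
\end{lemma}

\begin{proof}
Enlarging $B$, we may assume $\dim B=d$. Let $\Delta=\rho^{BE}-\rho^B\ten\rho^E$, and choose a unitary $W$ with $\tr(W\Delta)=\|\Delta\|_1$. Expand $W=\sum_{a=1}^{d^2}U_a\ten W_a$ in the Weyl unitaries $U_a$ on $B$, which are orthogonal for the trace inner product. Tracing out $B$ in $W^*W=1$ gives $\sum_aW_a^*W_a=1$. For $z\in\{\pm1,\pm i\}$ set
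\[
P_{a,z}=\tfrac18\,(W_a+z/d)^*(W_a+z/d)\ge0.
\]
Since $\sum_zz=\sum_zz^2=0$, we have
\[
\sum_{a,z}P_{a,z}=\frac12\sum_a\bigl(W_a^*W_a+d^{-2}\bigr)=1,
\qquad
\sum_zzP_{a,z}=\frac{W_a}{2d}.
\]
So $(P_{a,z})$ is a measurement of $E$, and its outcome $M$ satisfies
\begin{align*}
\|\Delta\|_1=2d\sum_{a,z}z\tr\bigl[(U_a\ten P_{a,z})\Delta\bigr]
&\le2d\sum_{a,z}\bigl\|\tr_E[(1\ten P_{a,z})\Delta]\bigr\|_1\\
&=2d\,\|\rho^{BM}-\rho^B\ten\rho^M\|_1.
\end{align*}
By \eqref{eq:pinsker} this is at most $2d\sqrt{2I(B;M)}$. Now apply \eqref{eq:af}.
\end{proof}

Applying the lemma to one receiver after another gives the central estimate.

\begin{theorem}\label{thm:key}
Let $\Phi:A\to B$ be a channel with $\dim B\le d$, and let $\Psi:A'\to E$ be $L$-extendible. For every input $\rho^{XAA'}$ with $X$ classical, the output of $\Phi\ten\Psi$ satisfies
\[
I(B;XE)\le\chi(\Phi)+\eps(d,L).
\]
\end{theorem}

\begin{proof}
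Put $c=I(B;XE)$. As $c\le2\log d$, it suffices to prove $c\le\chi(\Phi)+(1+K)/L$. Replace $\Psi$ by its extension, so that $I(B;XE_l)=c$ for $l=1,\dots,L$.

We build classical records $Y_0=X$ and $Y_l=Y_{l-1}M_l$. Given the value of $Y_{l-1}$, apply Lemma \ref{lem:one} to the conditional state of $BE_l$, and let $M_l$ be the outcome of that measurement of $E_l$. Once chosen, all these measurements act only on $XE_1\cdots E_L$, so they can be performed before $\Phi$. Thus $Y_L$ labels an ensemble of inputs to $\Phi$, and
\begin{equation}\label{eq:record}
I(B;Y_L)\le\chi(\Phi).
\end{equation}
The first $l-1$ measurements leave the marginal on $XBE_l$ unchanged. Data processing, the chain rule, Lemma \ref{lem:one} and concavity of the square root therefore give
\begin{align*}
c\le I(B;Y_{l-1}E_l)&=I(B;Y_{l-1})+I(B;E_l|Y_{l-1})\\
&\le I(B;Y_{l-1})+\frac1L+\sqrt{K\,I(B;M_l|Y_{l-1})}.
\end{align*}
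In terms of the nonincreasing sequence $u_l=c-\frac1L-I(B;Y_l)$, this reads
\[
u_{l-1}\le\sqrt{K(u_{l-1}-u_l)}.
\]
This recursion is familiar from gradient descent, and is solved by taking reciprocals. If $u_L>0$, then every $u_l$ is positive and
\[
\frac1{u_l}-\frac1{u_{l-1}}\ge\frac{u_{l-1}-u_l}{u_{l-1}^2}\ge\frac1K,
\]
so $1/u_L\ge L/K$. Hence $u_L\le K/L$ in all cases, and \eqref{eq:record} completes the proof.
\end{proof}

\section{Bounds on Holevo Information}
\label{sec:holevo}

Erasure channels and heralded channels can now be treated together. Let $\Z$ be a finite tensor product of channels of the forms $Z_\la(\cdot)$ and $Z_k(\cdots)$, with parameters that may vary between factors. Number all the positions by $j=1,\dots,N$. Position $j$ carries a channel $\Phi_j:A_j\to B_j$ and succeeds with probability $p_j$, which is the value of $\la$ or $k/n$ for its factor.

\begin{theorem}\label{thm:holevo}
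Suppose that $0<p_j\le1/L$ for all $j$.
\begin{enumerate}
\item[i)] For every channel $\Phi_0$ of output dimension at most $d$,
\[
\chi(\Phi_0\ten\Z)\le\chi(\Phi_0)+\chi(\Z)+\eps(d,L).
\]
\item[ii)] If $\Phi_1,\dots,\Phi_N$ have output dimension at most $d$, then
\[
\chi(\Z)\le\sum_{j=1}^Np_j\bigl(\chi(\Phi_j)+\eps(d,L)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $B_0$ and $E$ be the outputs of $\Phi_0$ and $\Z$. For any input ensemble,
\[
I(X;B_0E)=I(X;E)+I(X;B_0|E)\le\chi(\Z)+I(B_0;XE).
\]
Theorem \ref{thm:key} bounds the last term, because $\Z$ is $L$-extendible.

ii) Fix an input ensemble, and apply every $\Phi_j$ to obtain a state on $XB_1\cdots B_N$. Apart from fixed states, the output of $\Z$ consists of an independent random set $R$ of successes and the systems $B_R=(B_j)_{j\in R}$. Its mutual information with $X$ is therefore $\Ex\,I(X;B_R)$, where the information is computed for each fixed $R$ and then averaged. By the chain rule and data processing,
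\[
I(X;B_R)=\sum_{j\in R}I\bigl(X;B_j\,\big|\,B_{R\cap[j-1]}\bigr)
\le\sum_{j\in R}I\bigl(B_j;XB_{R\setminus\{j\}}\bigr).
\]
Averaging over $R$ gives
\begin{equation}\label{eq:chain}
\Ex\,I(X;B_R)\le\sum_{j=1}^Np_j\,\Ex\bigl[I(B_j;XB_{R\setminus\{j\}})\,\big|\,j\in R\bigr].
\end{equation}
Conditioned on $j\in R$, the other positions pass through a channel $\Z_j$ that differs from $\Z$ only in the factor containing $j$. If that factor is an erasure channel, it is deleted. If it is $Z_k$ on $n$ positions, it becomes $Z_{k-1}$ on the other $n-1$. Since $Lk\le n$ implies $L(k-1)\le n-1$, the channel $\Z_j$ is $L$-extendible. The conditional expectation in \eqref{eq:chain} equals $I(B_j;XE)$ for the output $E$ of $\Z_j$. By Theorem \ref{thm:key}, it is at most $\chi(\Phi_j)+\eps(d,L)$.
\end{proof}

\section{Capacities of Erasure and Heralded Channels}
\label{sec:capacity}

\begin{proof}[Proof of Theorems \ref{thm:erasure} and \ref{thm:heralded}]
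Let $L=\lfloor1/\la\rfloor$. Apply Theorem \ref{thm:holevo} ii) to the $m$th tensor power of either channel and divide by $m$. This gives
\begin{align*}
C(Z_\la(\Phi))&\le\la\chi(\Phi)+\la\,\eps(d,L),\\
C(Z_k(\Phi_1,\dots,\Phi_n))&\le\la\sum_{j=1}^n\chi(\Phi_j)+k\,\eps(d,L).
\end{align*}
We check that $\eps(d,L)\le\delta(d,\la)$. If $\la>1/d$, then $2\log d\le2d^2\la$, so the minimum in \eqref{eq:delta} is $2\log d$ and the claim is clear. If $\la\le1/d$, then $d^2(L+1)\le(2/\la)^3$, so $1+K\le20d^2\log^2(2/\la)$. The claim then follows from $1/L\le2\la$.

Finally, $\min\{a,b\}\le a^{3/4}b^{1/4}$ and $\log d\le d/e$ give
\begin{equation}\label{eq:compare}
\delta(d,\la)\le\bigl(320\,d^2\la\log^3d\,\log^2(2/\la)\bigr)^{1/4}
\le2.6\,d\,(\la\log d)^{1/4}\sqrt{\log(2/\la)},
\end{equation}
which implies both $O$-estimates.
\end{proof}

\begin{rem}
The explicit constants of \cite{gjl} also follow. Put $x=(L^{-1}\log d)^{1/4}$ and $y=4/(3.1x)$. Theorem 4.1 and Corollary 4.2 of \cite{gjl} assume $y\ge2d$. For heralded channels they are parts i) and ii) of Theorem \ref{thm:holevo}, with $6.2\,dx\log y$ in place of $\eps(d,L)$. Under that assumption, $2L=2x^{-4}\log d\le y^5$ and $\log y\ge1$. So \eqref{eq:compare} with $\la=1/L$ gives
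\[
\eps(d,L)\le2.6\,dx\sqrt{5\log y}\le6.2\,dx\log y.
\]
\end{rem}

\section{Discussion and Conclusion}
\label{sec:discussion}

Monogamy enters the proof only through the existence of $L$ equally well informed receivers. The measurements are chosen by looking at the output of $\Phi$, yet their outcomes define an ensemble at its input. This is why no input dimension appears in the bounds. Since $\chi(Z_\la(\Phi))=\la\chi(\Phi)$, Theorem \ref{thm:erasure} shows that the post-selected capacity $C(Z_\la(\Phi))/\la$ of \cite{gjl} converges to $\chi(\Phi)$ at rate $O(\la\log^2(1/\la))$ for fixed $d$. We do not know the optimal rate.

The technical statements of \cite{gjl} also allow nontrivial channels $\Psi_j$ at the failed positions, each charged at its potential capacity $\chi^{(pot)}(\Psi_j)=\sup_\Lambda[\chi(\Psi_j\ten\Lambda)-\chi(\Lambda)]$. That case is reduced to the heralded one in \cite[Lemma 4.5]{gjl}. The reduction uses the claim that, for a fixed ensemble, adjoining the output of $\Psi$ raises the mutual information by at most $\chi^{(pot)}(\Psi)$. Dense coding contradicts this claim. For four equiprobable Bell states, the second qubit raises the information from $0$ to $2\log2$, whereas a noiseless qubit channel has potential capacity $\log2$ \cite{king}. The extension therefore needs a further argument, and we make no claim about it.

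\end{document}
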